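# Inferred connections in subsampled random networks: large-N solution of the Gaussian theory and a one-eighth power law near instability

Claude

*Autonomous unpublished manuscript*

Synaptic filters fitted to a subset of neurons are distorted by the neurons that were not recorded. In the Gaussian approximation to maximum likelihood inference, the filters obtained from unlimited data solve a matrix Wiener-Hopf equation. We determine its large-network limit for independent zero-mean weights of size $N^{-1/2}$, with a common firing rate and synaptic waveform, at every stable coupling $g<1$ and recorded fraction $f$. The problem reduces to a single-neuron operator equation with a unique solution. Each inferred crosscoupling is the true filter, distorted by a kernel that can be read off the inferred autocoupling, plus a term that does not depend on that synapse. For nonnegative waveforms of finite variance and no soft reset, we prove that the overlap between inferred and true crosscouplings, pooled over pairs, is of order $(1-g)^{1/4}+f^{1/8}$ for small $f$. The overlap between covariances and true couplings is only of order $(1-g)^{5/4}$. In the window where $1-g$ is proportional to $\sqrt f$ we obtain explicit scaling functions, and show that a finite share of the spurious power lies on the timescale of a real synapse.

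## I. INTRODUCTION

Point process models are widely used to infer interactions between simultaneously recorded neurons [1]. Because most of a circuit goes unrecorded, the fitted filters mix direct synapses with common input and with paths through hidden neurons [2–4]. To interpret a fit, one needs to know how much of the true wiring it retains at a given coupling strength and recorded fraction $f$.

Liang and Brinkman [5] reduced this question, within a Gaussian approximation, to a matrix Wiener-Hopf equation. They expanded its solution at weak coupling and solved it exactly for a homogeneous network, where it becomes scalar. In that network the inferred filters approach the spike train covariances as $f\to0$, and their overlap with the true filters at the edge of stability is about $2f^{1/4}$. Strongly coupled random networks, which motivated the study, were treated numerically. The obstacle is causality, since there is no general formula for the causal factor of a matrix spectrum.

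Several neighboring problems are understood. Brinkman *et al.* [3] computed the couplings that result from marginalizing hidden neurons, which differ from the fitted ones. Matta, Santos, and Sayed [6] found the bias of a one-lag regression in symmetric diffusion networks with weights inversely proportional to the degree. Mean-field equations for the posterior of hidden nodes were derived by replica and Plefka methods [7,8]. For linear dynamics they were solved in the stationary setting where both past and future are observed [8], whereas a fitted filter depends on the posterior at the end of the recording. More recently, Jung and Lee [9] studied the spurious excitation that common signals produce in Hawkes models, and Wakhloo and Mizera [10] proposed reading synapses from high-frequency covariances. To our knowledge, the causal fit has not been determined for a strongly coupled random network with a finite recorded fraction.

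We determine it here, within the Gaussian theory of Ref. [5], for independent zero-mean weights with a common rate and waveform. For nonnegative waveforms without a soft reset, the exponent $1/4$ becomes $1/8$, and the inferred filters outperform the covariances by a factor that diverges at the instability, however small $f$ is. The results are stated in Sec. II and discussed in Sec. III. The appendices contain the proofs.

## II. RESULTS

### A. Model definition

In the model of Ref. [5], neuron $i$ fires at rate $\exp(\mu_i+\sum_jJ_{ij}*\dot n_j)$. We choose the baselines so that all mean-field rates equal $r$, and absorb a factor $r$ into the true and inferred filters. The true filters are

$$J_{ij}(t)=g\,W_{ij}\,h(t),\qquad 0<g<1. \tag{1}$$

The variables $\sqrt N W_{ij}$ are independent copies of a fixed real variable with mean zero, variance one, and all moments finite. This includes the sparse Gaussian weights of Ref. [5]. The waveform $h\in L^1\cap L^2$ is real and causal. Its transform $h(\omega)=\int h(t)e^{-i\omega t}dt$ is normalized by $\sup|h(\omega)|=1$.

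In the Gaussian theory the fluctuations $Y=(\dot n-r)/\sqrt r$ and their cross-spectrum obey

$$Y=\zeta+J*Y,\qquad S(\omega)=[1-J(\omega)]^{-1}[1-J(\omega)^*]^{-1}, \tag{2}$$

where $\zeta$ is unit white noise. Let $C(t)$ be the covariance, including its $\delta$ function. Neurons $1,\dots,n$ are recorded, with $n/N\to f\in(0,1)$, and we write $p=1-f$. The inferred filters solve Eq. (14) of Ref. [5],

$$C_{ij}(t)=\sum_{k\le n}\int_0^\infty dt'\,\hat J_{ik}(t')\,C_{kj}(t-t'),\qquad t>0,\quad i,j\le n. \tag{3}$$

All our theorems concern Eqs. (1)–(3). For spiking networks these equations are an approximation. For the linear network (2) they describe the best autoregressive fit exactly.

We compare two families of filters by pooling over recorded pairs:

$$\langle\!\langle F,F'\rangle\!\rangle=\lim_{N\to\infty}\frac N{n^2}\sum_{i\ne j\le n}\int_0^\infty dt\,F_{ij}F'_{ij},\qquad
\rho_{FF'}=\frac{\langle\!\langle F,F'\rangle\!\rangle}{\sqrt{\langle\!\langle F,F\rangle\!\rangle\langle\!\langle F',F'\rangle\!\rangle}}. \tag{4}$$

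When all pairs are alike, this ratio is the overlap used in Ref. [5]. Limits in $N$ are in probability and are taken first.

We abbreviate $\int_\omega=\int_{\mathbb R}d\omega/2\pi$ and set $a=g^2|h(\omega)|^2$ and $b=1-a$. Define $u(\omega)>0$ and $w(\omega)$ by

$$afu^2+bu=1,\qquad w=\frac1u+af=b+af(1+u). \tag{5}$$

### B. Solution at arbitrary coupling and recorded fraction

Let $H$ be convolution with $h$ on the space of pasts $\mathcal H=L^2(-\infty,0)$, and let $h_0(t)=h(-t)$. Consider the following equations for operators on $\mathcal H$:

$$\begin{gathered}\Sigma=pg^2HGH^*,\qquad \Lambda=g^2H^*\Gamma H,\qquad Q=(1+\Sigma)^{-1},\\ G=(Q+\Lambda)^{-1},\qquad \Gamma=Q-pQGQ.\end{gathered} \tag{6}$$

The operator $G$ will turn out to be the two-time covariance of one hidden neuron given the recorded past.

**Theorem 1.** *Equations (6) have exactly one solution with $G$ and $\Gamma$ positive, bounded, and boundedly invertible. Put*

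$$l=pg^2QHGh_0,\qquad \ell(t)=l(-t),\qquad \chi=\delta-\ell. \tag{7}$$

*Then $\hat J_{ii}\to\ell$ in $L^2$. For $i\neq j$, with probability tending to one,*

$$\hat J_{ij}=\chi_i*J_{ij}+Z_{ij}, \tag{8}$$

*where $\chi_i-\chi\to0$ in $L^2$, and neither $\chi_i$ nor $Z_{ij}$ depends on $W_{ij}$ or $W_{ji}$. The power spectrum $n^{-1}\sum_{i\ne j}|\hat J_{ij}(\omega)|^2$ converges in $L^1$ to $\mathcal E=w-|\chi|^2$. Moreover,*

$$\langle\!\langle J,J\rangle\!\rangle=\int_\omega a,\qquad
\langle\!\langle J,\hat J\rangle\!\rangle=\int_\omega a\operatorname{Re}\chi,\qquad
\langle\!\langle \hat J,\hat J\rangle\!\rangle=\frac1f\int_\omega\mathcal E\le\int_\omega au, \tag{9}$$

$$\langle\!\langle C,J\rangle\!\rangle=\int_\omega\frac ab,\qquad
\langle\!\langle C,C\rangle\!\rangle=\frac12\int_\omega(b^{-4}-b^{-2}),\qquad
\langle\!\langle C,\hat J\rangle\!\rangle=\frac1f\Big[\int_\omega\frac ab\operatorname{Re}\chi-\ell(0)\Big]. \tag{10}$$

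The true autocouplings vanish as $N\to\infty$, so $\ell$ is produced entirely by hidden neurons. Equation (8) shows that this same function gives the systematic distortion of every crosscoupling.

A soft reset can be included in this solution. Suppose that all neurons have an additional self-filter $J_s$, with $1-J_s$ causally invertible. One applies the theorem to the effective filter $gh/(1-J_s)$, provided its modulus stays below one, and multiplies the resulting $1-\hat J$ by $1-J_s$. The remaining results are for $J_s=0$.

### C. Approach to the edge of stability

From now on $h\in L^2$ is a probability density with mean $\tau$ and finite variance $\sigma^2$, such as an exponential or an alpha function. We write $\asymp$ for two-sided bounds up to positive constant factors.

#### 1. Inferred filters retain more of the wiring than covariances do

**Theorem 2.** *For such a waveform there is $f_0>0$ such that, for all $0<g<1$ and $0<f\le f_0$,*

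$$\rho_{J\hat J}\asymp(1-g)^{1/4}+f^{1/8},\qquad \rho_{CJ}\asymp(1-g)^{5/4}. \tag{11}$$

*The constants depend only on $h$.*

The ratio $\rho_{J\hat J}/\rho_{CJ}$ is therefore at least a constant times $1/(1-g)$, uniformly as $f\to0$. In the homogeneous network the same ratio tends to one [5].

#### 2. The critical window has an explicit solution

Let $T,T'$ be independent with density $h$, and let $\gamma=\mathbb E|T-T'|/2\tau$ be the Gini coefficient of the waveform. Let $\chi_0=\delta-\ell_0$ be the causal, causally invertible filter with $|\chi_0|^2=b$. Put $s_h=\lim_{g\to1}\int_\omega|h|^2\operatorname{Re}\chi_0$, which is positive (Appendix C).

For $x>0$ let $\beta=x+\xi^2$, and let $y(\xi)$ be the positive root of $y^2+\beta y=1$. Define

$$I_{\rm s}=\int_\xi\frac{1-e^{-y^2/2}}y,\qquad I_{\rm f}=\gamma\Big(\int_\xi y-I_{\rm s}\Big),\qquad I_C=-\sqrt x\int_\xi\frac{\ln(1-y^2)+y^2/2}\beta, \tag{12}$$

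and set $I=I_{\rm s}+I_{\rm f}$.

**Theorem 3.** *For such a waveform, let $f\to0$ and $g\to1$ with $(1-g^2)/\sqrt f\to x\in(0,\infty)$. Then $\langle\!\langle\hat J,\hat J\rangle\!\rangle\sim f^{-1/4}I/\sigma$, and*

$$\rho_{J\hat J}\sim\frac{s_h}{\|h\|_2}\sqrt{\frac\sigma I}\;f^{1/8},\qquad
\rho_{C\hat J}\to\frac{8x^{7/4}(e^{I_C}-1)}{\sqrt{5I}}>0. \tag{13}$$

*A share $I_{\rm s}/I$ of the inferred crosscoupling power lies at frequencies of order $f^{1/4}$. The remaining share $I_{\rm f}/I>0$ lies at frequencies of order one. Precisely, these are the shares in $|\omega|<Rf^{1/4}$ and $|\omega|>1/R$ when $R\to\infty$ after $f\to0$.*

For the alpha function $h=te^{-t}$ one has $\sigma^2=2$, $\gamma=3/8$, $\|h\|_2=1/2$, and $s_h=\sqrt2/16$. As $x\to0$, the coefficient of $f^{1/8}$ tends to about $0.35$ and the fast share to about $0.31$. As $x\to\infty$, the fast share tends to $3/11$, and $\rho_{C\hat J}$ tends to $3/\sqrt{20(1+\gamma)}\approx0.57$.

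## III. DISCUSSION AND FUTURE DIRECTIONS

Theorem 3 establishes a strong form of the phenomenon reported in Ref. [5]. Throughout the critical window the inferred filters keep a finite overlap with the covariances, while their overlap with the true synapses vanishes.

The two measurements are nevertheless far from interchangeable. In a random network each neuron receives hidden input of order one. The fitted autocoupling absorbs much of this input, which suppresses the slow fluctuations that dominate the covariances. The gain is the factor $1/(1-g)$ in Theorem 2.

The fit also creates fast artifacts. The true synapses carry power of order one, whereas the inferred power at synaptic frequencies is of order $f^{-1/4}$. Near instability, a fast component in a fitted filter is therefore not by itself evidence of a synapse.

Our results do not control the error of the Gaussian approximation for spiking networks, and they assume unlimited data. For $1-g\ll\sqrt f$ we prove the order of $\rho_{J\hat J}$ but not its coefficient. Heterogeneous rates, reciprocal connections, and excitatory-inhibitory structure are natural next cases. Recent field-theoretic work finds covariances of a form similar to Eq. (2) in nonlinear networks [10], which suggests a route beyond the present approximation.

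## APPENDIX A: NOTATION AND LARGE-N LIMITS

A causal filter $F$ with bounded transform acts on $\mathcal H$ by convolution, and these operators multiply as their transforms do. Let $\mathcal T(m)$ be the compression to $\mathcal H$ of the Fourier multiplier $m$. Then

$$F\,\mathcal T(m)F^*=\mathcal T(|F|^2m),\qquad F^*F\le\mathcal T(|F|^2).$$

We use two classical facts.

1. A uniformly positive spectrum $S$, equal to one plus the transform of an $L^1\cap L^2$ kernel, has a unique filter $\Phi\in\delta+L^1$ that is causal, causally invertible, and satisfies $\Phi S\Phi^*=1$. The solution of the corresponding Eq. (3) is $1-\Phi$ [11]. The white process $\Phi*Y$ is called the innovation.
2. The least error in causally estimating a scalar signal of integrable spectrum $m$ in unit white noise is $\int_\omega\ln(1+m)$ [12].

Let $\Pi$ project onto the recorded coordinates. Expand the $(i,i)$ entry of a word in $W,W^{\mathsf T},\Pi$ as a sum over closed walks. Only walks that use each weight at least twice have nonzero mean. Counting vertices shows that the surviving walks as $N\to\infty$ are doubled trees, with each edge used once by $W$ and once by $W^{\mathsf T}$. Two such walks that share an edge lose a free vertex, so the variance tends to zero. The entry thus converges to a constant that depends only on the word, on $f$, and on whether $i$ is recorded.

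By Ref. [13], $\limsup\|W^k\|\le k+1$ almost surely for each fixed $k$. The same holds for the hidden block and after deleting one neuron. Choose $k$ with $g^k(k+2)<1$. With probability tending to one, the Neumann series for $(1-gW\otimes H)^{-1}$ then converges uniformly in $N$.

Each positive operator inverted below has its spectrum in a fixed compact subset of $(0,\infty)$, so its inverse is uniformly approximated by polynomials. Hence these operators are approximated in norm by finite sums of words tensored with fixed operators. Likewise, each row of $\hat J$ is approximated in $L^2$ by words multiplied by fixed functions. This has three consequences.

- Diagonal blocks converge in norm to deterministic limits, and row inner products converge to deterministic numbers. Scalar spectra converge uniformly in $\omega$.
- These limits do not change if one neuron is deleted or added to the recording.
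- A quadratic form in an independent row or column of $W$ may be replaced by $N^{-1}$ times the partial trace. A bilinear form in two independent such vectors tends to zero. For each word the error has variance $O(1/N)$.

The tree count gives $(W^k(W^{\mathsf T})^{k'})_{ii}\to\delta_{kk'}$. For four alternating blocks of $W$ and $W^{\mathsf T}$, a doubled tree is specified by the four numbers of edges shared by cyclically adjacent blocks. Therefore

$$S_{ii}\to b^{-1},\qquad (SW^{\mathsf T})_{ii}\to gh/b,\qquad (S^2)_{ii}\to b^{-4}. \tag{A1}$$

By exchangeability, restricting a sum over $j\ne i$ in these quantities to recorded $j$ multiplies its limit by $f$. Together with $C_{ij}(t)=C_{ji}(-t)$, this proves the first two formulas in Eq. (10).

## APPENDIX B: PROOF OF THEOREM 1

### 1. The self-consistent equations

Let $\mathbf D$ consist of the hidden columns of $1-gW\otimes H$. The covariance of the hidden past given the recorded past is $\mathbf G=(\mathbf D^*\mathbf D)^{-1}$. With $\boldsymbol\Gamma=1-\mathbf D\mathbf G\mathbf D^*$,

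$$\begin{pmatrix}1&\mathbf D\\ \mathbf D^*&0\end{pmatrix}^{-1}=\begin{pmatrix}\boldsymbol\Gamma&\mathbf D\mathbf G\\ \mathbf G\mathbf D^*&-\mathbf G\end{pmatrix}.$$

Let $G=\lim\mathbf G_{kk}$ and $\Gamma=\lim N^{-1}\sum_j\boldsymbol\Gamma_{jj}$, and define $\Sigma,\Lambda,Q$ by the first line of Eq. (6). We take the Schur complement at one neuron and apply Appendix A.

For a recorded neuron this gives $\boldsymbol\Gamma_{ii}\to Q$. For a hidden neuron, its row contributes $\Sigma$, its column contributes $\Lambda$, and the mixed term vanishes. The complement tends to

$$\begin{pmatrix}1+\Sigma&1\\1&-\Lambda\end{pmatrix}.$$

Inverting gives $G=(Q+\Lambda)^{-1}$ and $\boldsymbol\Gamma_{kk}\to Q-QGQ$. This proves Eq. (6), with $\Gamma\ge fQ$.

Now repeat the calculation with the scalar $h(\omega)$ in place of $H$. Then $\boldsymbol\Gamma$ is a projection of rank $n$, so $\Gamma=f$. It follows that $1+\Sigma=u$ and $G=1/w$, and in particular $u-1=pa/w$. Thus $1/w$ is the spectrum of a hidden neuron given the entire recording. Equivalently, the diagonal entries of the inverse recorded spectrum tend to $w$. Conditioning reduces covariance, so the operators on $\mathcal H$ satisfy

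$$\mathcal T(1/w)\le G\le\mathcal T(1/b),\qquad \mathcal T(u)\le1+\Sigma\le\mathcal T(1/b). \tag{B1}$$

### 2. Uniqueness

We use Thompson's order argument [14]; see Ref. [15] for related operator equations. Write $\Gamma=fQ+p(Q:\Lambda)$, where $Q:\Lambda=Q-Q(Q+\Lambda)^{-1}Q$ is the parallel sum [16]. Its quadratic form at $\psi$ is the minimum over $\psi'$ of $\langle\psi-\psi',Q(\psi-\psi')\rangle+\langle\psi',\Lambda\psi'\rangle$. It is therefore jointly monotone, homogeneous, and at most $\Lambda$.

Given a second solution, let $t$ be the least number with $G'\le tG$ and $\Gamma'\ge\Gamma/t$. If $t>1$, then $1+\Sigma'\le t(1+\Sigma)-(t-1)$, so $Q'\ge Q/t+c$ for some $c>0$. Also $\Lambda'\ge\Lambda/t$. Hence $G'^{-1}\ge G^{-1}/t+c$ and $\Gamma'\ge\Gamma/t+fc$, which contradicts minimality. So $t\le1$, and exchanging the two solutions shows that they coincide.

### 3. The inferred filters

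Label the recorded and hidden blocks by ${\rm o}$ and ${\rm h}$. Eliminating the hidden neurons as in Ref. [3] gives $(1-K)Y_{\rm o}=\eta$, where

$$K=ghW_{\rm oo}+g^2h^2W_{\rm oh}(1-ghW_{\rm hh})^{-1}W_{\rm ho},$$

$$\eta=\zeta_{\rm o}+U,\qquad U=ghW_{\rm oh}(1-ghW_{\rm hh})^{-1}\zeta_{\rm h}.$$

The inverse of $1-K$ is a block of $(1-J)^{-1}$ and is causal. If $1-L$ whitens $\eta$, then

$$\Phi=1-\hat J=(1-L)(1-K).$$

The filter $L$ depends only on the hidden columns of $W$, and column $j$ of $K$ is linear in column $j$ of $W$. This proves Eq. (8), with $\chi_i=\delta-L_{ii}$.

Both $\hat J_{ii}-L_{ii}$ and $\sum_{j\le n,\,j\ne i}W_{ij}Z_{ij}$ are linear in weights that are independent of their coefficients, and those coefficients have bounded total norm. Both therefore tend to zero.

Given the past of $(\eta_j)_{j\ne i}$, the process $(1-ghW_{\rm hh})^{-1}\zeta_{\rm h}$ has the covariance $\mathbf G$ of the network without neuron $i$. Estimate $U_i(0)$ by applying a filter $l'\in\mathcal H$ to $\eta_i$ and optimal filters to the other components. By Appendix A the error tends to

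$$\mathcal Q(l')=\|l'\|^2+pg^2\langle h_0-H^*l',G(h_0-H^*l')\rangle. \tag{B2}$$

Its minimizer is the function $l$ of Eq. (7), so $L_{ii}\to\ell$. The first two formulas in Eq. (9) follow. With $v=h_0-H^*l$, that is, $v(t)=(\chi*h)(-t)$, the equation for the minimizer reads

$$l=pg^2HGv. \tag{B3}$$

In particular $l$ is continuous, and $\mathcal Q(l)=\ell(0)$.

Since $\Phi^*\Phi=S_{\rm oo}^{-1}$, the off-diagonal power tends to $w-|\chi|^2$. Finally, $\sum_{j\le n}\int_{0^+}^\infty\hat J_{ij}C_{ij}$ is the explained variance of the total input to neuron $i$. It tends to $\int_\omega a/b-\ell(0)$. Removing the term $j=i$, whose limit is $\int_\omega(a/b)\operatorname{Re}\ell$, gives the last formula in Eq. (10).

### 4. A sum rule

It remains to prove the inequality in Eq. (9). Define the integrable function

$$d(\omega)=afu-\mathcal E=|\chi|^2-1+pa. \tag{B4}$$

For $t\ge0$ let $h_t$ and $v_t$ be $h_0$ and $v$ shifted into the past by $t$. By Eq. (B3), the inverse transform of $1-|\chi|^2$ at lag $t$ is $pg^2\langle v_t,Gv\rangle$. Thus

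$$d(t)=pg^2\big[\langle h_t,h_0\rangle-\langle v_t,Gv\rangle\big].$$

We interpret this expression by adding one hidden neuron $k$ to the recording. Let $\nu_k^+$ be its innovation in the enlarged recording, let $\chi_k^+$ be its diagonal whitening filter, and let $w_k$ be its diagonal entry in the inverse spectrum. By what has been proved, $\chi_k^+-\chi\to0$ and $w_k\to w$.

Let $\nu$ be the innovation of the original recording, and define the vector

$$\kappa(t)=\operatorname{Cov}\big((\chi_k^+*Y_k)(0),\nu(t)\big),\qquad \kappa_+=\kappa\,1_{t>0}.$$

The process $\nu_k^+$ differs from $\chi_k^+*Y_k$ by a causal $L^2$ filter of $\nu$, and it is orthogonal to the past of $\nu$. Its crosscovariance with $\nu$ is therefore $\kappa_+$.

Given the recorded past, $h*\chi_k^+*Y_k$ and $h*\nu_k^+$ have the same covariance at negative times. Since $\nu_k^+$ and $\nu$ are each white,

$$d(t)=pg^2\lim_{N\to\infty}\int_{-\infty}^0q(s)\cdot q(s+t)\,ds,\qquad q(s)=\int h(t')\kappa_+(t'+s)\,dt', \tag{B5}$$

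uniformly in $t\ge0$. In particular $\int_\omega d\ge0$, which is the required inequality. ∎

The spectrum of $Y_k$ given the entire original recording is $1/w_k$, and $|\chi_k^+|^2\le w_k$. Splitting spectra into explained and unexplained parts gives two relations needed later:

$$|\kappa(\omega)|^2\le w_kS_{kk}-1\to\frac{af(1+u)}b,\qquad w_k|\kappa_+(\omega)|^2=w_k-|\chi_k^+|^2\to\mathcal E. \tag{B6}$$

The first limit is uniform, and it holds in $L^1$ because $w_kS_{kk}-1=O(a)$. The second holds locally in $L^1$.

## APPENDIX C: PROOF OF THEOREM 2

Write $b_0=1-g^2$. The assumptions on $h$ give $b\asymp b_0+\min(\omega^2,1)$. Hence $\int_\omega a/b\asymp g^2b_0^{-1/2}$ and $\int_\omega(b^{-4}-b^{-2})\asymp g^2b_0^{-7/2}$. This proves the statement about $\rho_{CJ}$.

### 1. The overlap with the true filters

By Eq. (B1), $\mathcal Q$ lies between the scalar filtering errors for signal spectra $u-1$ and $a/b$. Their minima are $\int_\omega\ln u$ and $\ell_0(0)=\int_\omega\ln(1/b)$. The second is attained at $l_0(t)=\ell_0(-t)$. Since $\mathcal Q(l_0)-\mathcal Q(l)\ge\|l-l_0\|^2$,

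$$\max\big\{\|\ell-\ell_0\|^2,\ |\ell(0)-\ell_0(0)|\big\}\le\int_\omega\ln\Big(1+\frac{afu}b\Big)\le Cf^{1/4}. \tag{C1}$$

In the last step we used $afu\le\sqrt f$ for $|\omega|\le1$ and $u\le1/b$ elsewhere.

By the Wiener-Hopf factorization for random walks [17], $\ell_0$ is the first ladder-height density of the walk with steps $T-T'$, discounted by $g^2$ per step. Thus $|1-\chi_0|\le1$, which gives $\operatorname{Re}\chi_0\ge b/2$. The same representation shows that $\chi_0$ converges as $g\to1$. Therefore $s_h$ exists and is positive. By Eq. (C1), $\langle\!\langle J,\hat J\rangle\!\rangle\asymp g^2$ for $f\le f_0$.

### 2. The inferred power

Equation (5) gives $u\le C/(b+\sqrt f)$. The sum rule then yields

$$\langle\!\langle\hat J,\hat J\rangle\!\rangle\le Cg^2(b_0+\sqrt f)^{-1/2}.$$

This proves the lower bound on $\rho_{J\hat J}$.

For the converse, fix $\omega$, let $\lambda,\lambda'$ be independent uniformly chosen eigenvalues of $\Phi^*\Phi$, and put $m_j=\mathbb E\lambda^{-j}$. Because $|\operatorname{Tr}\Phi|\le\operatorname{Tr}|\Phi|$, the limiting variance of $\sqrt\lambda$ is at most $\mathcal E$. Apply the Cauchy-Schwarz inequality to

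$$m_1m_{-1}-1=\tfrac12\mathbb E\Big[\big|\sqrt\lambda-\sqrt{\lambda'}\big|\cdot\big|\lambda^{-1}-\lambda'^{-1}\big|\big(\sqrt\lambda+\sqrt{\lambda'}\big)\Big].$$

The result is

$$(m_1m_{-1}-1)^2\le2\operatorname{Var}(\sqrt\lambda)\,(m_2m_{-1}-m_1).$$

In the limit $m_{-1}=w$, and Eq. (A1) gives $m_1=1/b$ and $m_2=pb^{-2}+fb^{-4}$. Where $\sqrt f\le b\le1/2$, Eq. (5) gives $f/4b\le w-b\le2f/b$. There the left side is at least $f^2/16b^4$, and the last factor is at most $5f/b^3$. Hence $\mathcal E\ge f/160b$.

Integrating over this range gives $\langle\!\langle\hat J,\hat J\rangle\!\rangle\ge c(b_0+\sqrt f)^{-1/2}$ whenever $b_0+\sqrt f$ is small. Otherwise the bound $\rho_{J\hat J}\le1$ suffices. ∎

## APPENDIX D: SOLUTION IN THE CRITICAL WINDOW

Choose time units with $\sigma=1$ and put $\varepsilon=f^{1/4}$, so that $b_0/\varepsilon^2\to x$. Constants may now depend on $h$ and $x$. At $\omega=\varepsilon\xi$ we have $b/\varepsilon^2\to\beta$, $\varepsilon^2u\to y$, and $w/\varepsilon^2\to1/y$. Convergence of operators refers to the rescaled time $\varepsilon t$.

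Since $1/u\asymp b$, Eq. (B1) gives

$$\|G\|+\|\Sigma\|\le C\varepsilon^{-2},\qquad c\varepsilon^2\le\chi_0^*\chi_0\le Q\le C\chi_0^*\chi_0 .$$

Iterating $\Gamma\le fQ+g^2H^*\Gamma H$ and using $\sum_ma^mb=1$, we obtain

$$\Gamma\le Cf\sum_{m\ge0}g^{2m}(H^m\chi_0)^*(H^m\chi_0)\le Cf,\qquad \Lambda\le Cf. \tag{D1}$$

### 1. The posterior covariance has range $1/\varepsilon$

**Lemma 1.** *For $|\theta|\le c\varepsilon$, $\;\|e^{i\theta t}Ge^{-i\theta t}-G\|\le C|\theta|\varepsilon^{-3}$.*

*Proof.* Put $\alpha=|\theta|/\varepsilon$ and mark conjugated operators with a prime. Equations (6) do not change when $H$ is multiplied by a constant phase. The primed operators therefore solve them with $H'$ of kernel $e^{i\theta(t-\tau)}h(t)$.

The characteristic function of $T-\tau$ has derivative at most $C\min(|\omega|,1)$ in modulus. So the transform of $F=H'-H$ obeys $|F|^2\le C\theta^2b$. It follows that $FGF^*\le C\theta^2$ and $F^*\Gamma F\le Cf\theta^2Q$. Bounding cross terms by Young's inequality with weight $\alpha\varepsilon^2$ gives

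$$pg^2H'GH'^*\le\Sigma+C_0\alpha,\qquad g^2H'^*\Gamma H'\ge\Lambda-C_0\alpha fQ .$$

Set $k=1+2C_0\alpha$, and let $t_0$ be the least number with $G'\le t_0G$ and $\Gamma'\ge\Gamma/(kt_0)$. Suppose that $c_0:=1-1/t_0-C_0\alpha$ exceeds $C_1\alpha$, where $C_1$ is a large constant. Then $1+\Sigma'\le t_0(1+\Sigma-c_0)$, and so

$$t_0Q'\ge Q+c_0Q^2,\qquad kt_0\Lambda'\ge\Lambda-C_0\alpha fQ .$$

Because $Q^2\ge cf$ and $\Lambda\le Cf$,

$$t_0G'^{-1}\ge G^{-1}+c_0Q^2-C\alpha f\ge G^{-1}+\alpha f .$$

Reduction to $Q=1$ by congruence shows that $Q:(\Lambda''+sQ)\le Q:\Lambda''+sQ$ for $\Lambda''\ge0$ and $s\ge0$. With $\Lambda''=kt_0\Lambda'$ this gives

$$kt_0\Gamma'\ge kfQ+p(Q:\Lambda)-C_0\alpha fQ=\Gamma+C_0\alpha fQ .$$

The last two displays contradict the minimality of $t_0$. Hence $G'\le(1+C\alpha)G$. The same bound for $-\theta$ gives the reverse inequality. ∎

### 2. The covariance at the end of the recording

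**Lemma 2.** *Both $\varepsilon^2G$ and $\varepsilon^2(1+\Sigma)$ converge strongly to $\mathcal T(ye^{y^2/2})$.*

*Proof.* Equations (6) imply

$$G=1+\Sigma-(1+\Sigma)\Lambda G,\qquad \Gamma(1+\Sigma)=f+p\Lambda G,\qquad p\Lambda GH^*=H^*\Gamma\Sigma .$$

The operators $A=\varepsilon^2G$, $M=\Gamma/f$, and $X=\Gamma\Sigma/\varepsilon^2$ are uniformly bounded. The identities give $\varepsilon^2\Sigma=A+O(\varepsilon^2)$ and $X=MA+O(\varepsilon^2)$. They also give

$$A-pg^2HAH^*=\varepsilon^2(1-AX)+O(\varepsilon^4),\qquad H^*X-XH^*=\varepsilon^2(M-1)H^*. \tag{D2}$$

For smooth compactly supported $\psi$, put $\psi_j(t)=\varepsilon^{1/2}\psi(\varepsilon(t+j\tau))$, whenever this is supported in $t<0$. Let $z=-j\varepsilon^2$. Expanding the characteristic function of $T$ gives, in $L^2$,

$$H^*\psi_j=(\psi+\tfrac12\varepsilon^2\psi'')_{j+1}+o(\varepsilon^2),\qquad H\psi_j=(\psi+\tfrac12\varepsilon^2\psi'')_{j-1}+o(\varepsilon^2).$$

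By Eq. (D2), the sequences $\langle\tilde\psi_j,A\psi_j\rangle$ and $\langle\tilde\psi_{j-1},X\psi_j\rangle$ have increments $O(\varepsilon^2)$. They are thus uniformly Lipschitz in $z$. Along a subsequence they converge, for all test functions, to the forms of bounded operators $A_z$ and $X_z$. For $A$ the convergence extends to $z=0$ on test functions supported in the negative half-line.

Translating the test functions changes $z$ by only $O(\varepsilon)$. The limits are therefore Fourier multipliers, with symbols $A(z,\xi)$ and $X(z,\xi)$. By Eq. (B1), $y\le A(z,\xi)\le1/\beta$.

We next show that $A$ converges strongly. Lemma 1 bounds the second moment of $|A\psi_j|^2$ about the center of $\psi_j$, in rescaled time. Also $G\le(\chi_0^*\chi_0)^{-1}$ implies $\|\chi_0A\psi_j\|\le C\varepsilon$. Hence $A\psi_j$ is the restriction of a function whose Fourier mass in $|\xi|>R$ is at most $C(R^{-2}+\varepsilon^2)$. These two bounds give precompactness in $L^2$, and so strong convergence.

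We may now pass to the limit in the products $AX$ and $MA$. In particular, every weak limit of $M$ is the multiplier $X/A$, which lies in $[0,C]$. Summing Eq. (D2) over $j$ gives, for almost every $\xi$,

$$\partial_zA=1-\beta A-AX,\qquad \partial_zX=X/A-1,\qquad z<0. \tag{D3}$$

In the second equation the terms containing second derivatives of the test functions cancel, because $X_z$ is a multiplier.

To find the boundary condition, note that $\chi_0\psi_j$ vanishes before time $-j\tau-C/\varepsilon$ and has squared norm at most $C\varepsilon^2$. Let $T_1,T_2,\dots$ be independent copies of $T$. Equation (D1) and Jensen's inequality give

$$\langle\psi_j,M\psi_j\rangle\le C\varepsilon^2\sum_{m\ge0}\mathbb P(T_1+\dots+T_m\le j\tau+C/\varepsilon)\le C(|z|+\varepsilon),$$

since a renewal function grows at most linearly. Thus $X(0^-,\xi)=0$.

Direct differentiation shows that Eq. (D3) conserves

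$$X/A-\beta X-X^2/2+\ln A .$$

The only equilibrium with $A>0$ is $A=X=y$. Its Jacobian has negative determinant, so it is a saddle, and this half-plane contains no periodic orbit. Our orbit stays in a compact subset of the half-plane as $z\to-\infty$. By the Poincaré-Bendixson theorem it accumulates at the saddle.

Equating the conserved quantity at the saddle and at $z=0$ gives $\ln A(0,\xi)=\ln y+y^2/2$. This limit does not depend on the subsequence. ∎

### 3. The inferred autocoupling

**Lemma 3.** *Write $\chi=\chi_0(1+m)$. Then $m(\varepsilon\xi)$ converges in $L^2(d\xi)$ to $m_\infty$, where $1+m_\infty$ is the causal whitening filter of the spectrum $\beta ye^{y^2/2}=(1-y^2)e^{y^2/2}$.*

*Proof.* First, $\chi_0(\varepsilon\xi)/\varepsilon\to\sqrt x+i\xi$ locally in measure. To see this, consider the outer function $O=\chi_0(1+i\omega)/(\sqrt{b_0}+i\omega)$. Its modulus is bounded above and below and tends to one at $\omega=\varepsilon\xi$. By Poisson's formula, the averages of both $O$ and $|O|^2$ against $d\xi/\pi(1+\xi^2)$ tend to one. Hence $O\to1$ in the corresponding $L^2$ space.

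Put $E=\mathcal T(1/b)-pG\ge0$ and

$$\mathcal K=1-\chi_0(1+\Sigma)\chi_0^*=g^2\chi_0HEH^*\chi_0^* .$$

Then $0\le\mathcal K\le\mathcal T(1-bu)\le1-c$, and $1-bu\le af/b^2$. With $v_0=h_0-H^*l_0$, the scalar filtering equation is $l_0=g^2H\mathcal T(1/b)v_0$. Subtracting Eq. (B3) and applying $\chi_0$ gives

$$(1-\mathcal K)\check m=k_0,\qquad k_0=g^2\chi_0HEv_0,\qquad \check m(t)=m(-t). \tag{D4}$$

Let $F_R=(1+i\omega/R\varepsilon)^{-1}$, and let $\check F_R\in\mathcal H$ be its reflected kernel. Equation (B1) implies

$$\|(1-F_R)\mathcal K^{1/2}\|^2\le C(R^{-2}+f),$$

$$\|k_0-\mathcal K\check F_R\|^2\le\int_\omega|1-F_R|^2(1-bu)\le C\varepsilon(R^{-2}+\varepsilon^3).$$

For fixed $R$ the multiplier $F_R\chi_0/\varepsilon$ is bounded and converges locally in measure. By Lemma 2, $F_R\mathcal KF_R^*$ converges strongly. Letting $R\to\infty$, the first estimate shows that $\mathcal K\to\mathcal T(1-\beta ye^{y^2/2})$ strongly. The second shows that $k_0(s/\varepsilon)/\varepsilon$ converges in $L^2(s<0)$ to the kernel of this multiplier.

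Since $1-\mathcal K\ge c$, the rescaled solution of Eq. (D4) converges strongly. The limiting equation is the scalar Wiener-Hopf equation for the stated spectrum. ∎

## APPENDIX E: PROOF OF THEOREM 3

Lemma 3 gives, locally in $L^1(d\xi)$,

$$\frac{\mathcal E(\varepsilon\xi)}{\varepsilon^2}\to\frac{1-e^{-y^2/2}}y,\qquad \frac{d(\varepsilon\xi)}{\varepsilon^2}\to y-\frac{1-e^{-y^2/2}}y. \tag{E1}$$

Also $\varepsilon^{-3}\int_\omega afu\to\int_\xi y$, and so $\int_\omega|d|\le C\varepsilon^3$ by the sum rule. Equation (E1) accounts for the slow power. We obtain the fast power from Eq. (B5).

### 1. The function $d$ at lags of order one

For each $(f,g)$, choose $N$ and a realization for which the errors in Eqs. (B5) and (B6) are below $\varepsilon^{10}$. Split $\kappa=\kappa^{\rm lo}+\kappa^{\rm hi}$ at $|\omega|=1$, and put $\kappa_0=\kappa^{\rm lo}(t=0)$. Since $af(1+u)/b\le2af/b^2$,

$$\|\kappa^{\rm hi}\|_2\le C\varepsilon^2,\qquad \sup_t|\partial_t\kappa^{\rm lo}|\le C\varepsilon^2\ln(1/\varepsilon).$$

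For each fixed $t$ it follows that

$$q(s)=\kappa_0\,\mathbb P(T>-s)+O\big(\varepsilon^2\ln(1/\varepsilon)\big)\quad\text{in }L^2(-\infty,t).$$

Here we used that $\mathbb E(T+s)_+$ is square integrable on this interval, because $T$ has finite variance.

Equation (B5) at $t=0$ gives $|\kappa_0|^2\le C\varepsilon^3$. Pass to a subsequence with $|\kappa_0|^2/\varepsilon^3\to V$. Then Eq. (B5) yields

$$\varepsilon^{-3}d(t)\to V\,\mathbb E\min(T,T'+|t|). \tag{E2}$$

The right side equals $V\tau(1-\gamma)$ at $t=0$ and tends to $V\tau$ as $|t|\to\infty$.

### 2. Intermediate frequencies carry no power

The derivative of $\kappa^{\rm lo}1_{t>0}$ is $\kappa_0\delta+(\partial_t\kappa^{\rm lo})1_{t>0}$. By Eq. (B6),

$$\int_\omega|\omega|^{1/2}\,|\omega\kappa^{\rm lo}(\omega)|^2\le C\varepsilon^{7/2}.$$

Multiplication by $1_{t>0}$ preserves this bound up to a constant, because the Hilbert transform is bounded on $L^2(|\omega|^{1/2}d\omega)$ [18]. The transform of $(\partial_t\kappa^{\rm lo})1_{t>0}$ thus has squared mass at most $C\varepsilon^3R^{-1/2}$ in $|\omega|>R\varepsilon$.

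On $R\varepsilon<|\omega|<1/R$ we have $w\le C\omega^2$. The second relation in Eq. (B6) then gives

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-3}\int_{R\varepsilon<|\omega|<1/R}\mathcal E\,d\omega\le CR^{-1/2}. \tag{E3}$$

The same bound holds for $afu\le af/b$, and hence for $|d|$.

### 3. Matching the two scales

Evaluate $\varepsilon^{-3}\int_\omega d(\omega)e^{-R^4\omega^2}$, letting $\varepsilon\to0$ and then $R\to\infty$. In the time domain, Eq. (E2) and bounded convergence give $V\tau$. In the frequency domain, Eqs. (E1) and (E3) give $\int_\xi y-I_{\rm s}$.

These two limits must agree, which fixes $V$ independently of the subsequence. Equations (B4) and (E2) now give

$$\varepsilon^{-3}\int_\omega\mathcal E\to\int_\xi y-(1-\gamma)\Big(\int_\xi y-I_{\rm s}\Big)=I_{\rm s}+I_{\rm f}.$$

Thus $\langle\!\langle\hat J,\hat J\rangle\!\rangle\sim I/\varepsilon$. The two shares follow from Eqs. (E1) and (E3). By Eq. (C1), $\langle\!\langle J,\hat J\rangle\!\rangle\to s_h$. Restoring the time unit gives the first formula in Eq. (13).

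For the second, the scalar filtering problem satisfies $\ell_0(0)=\int_\omega(a/b)\operatorname{Re}\chi_0$. Equations (10) and (C1) and Lemma 3 therefore give

$$f\langle\!\langle C,\hat J\rangle\!\rangle=\int_\omega a\operatorname{Re}\frac m{\overline{\chi_0}}+O(\varepsilon)\ \to\ \int_\xi\operatorname{Re}\frac{m_\infty}{\sqrt x-i\xi}.$$

The last integral is the Laplace transform of the kernel of $m_\infty$ at $\sqrt x$. By Poisson's formula for the outer function $1+m_\infty$, it equals $e^{I_C}-1$. This is positive because $(1-y^2)e^{y^2/2}<1$.

Finally, Eq. (10) gives $\langle\!\langle C,C\rangle\!\rangle\sim\frac5{64}x^{-7/2}\varepsilon^{-7}$. Substitution into Eq. (4) completes the proof. ∎

---

[1] J. W. Pillow *et al.*, Nature **454**, 995 (2008).

[2] D. Q. Nykamp, Math. Biosci. **205**, 204 (2007).

[3] B. A. W. Brinkman, F. Rieke, E. Shea-Brown, and M. A. Buice, PLoS Comput. Biol. **14**, e1006490 (2018).

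[4] A. Das and I. R. Fiete, Nat. Neurosci. **23**, 1286 (2020).

[5] T. Liang and B. A. W. Brinkman, Phys. Rev. E **109**, 044404 (2024).

[6] V. Matta, A. Santos, and A. H. Sayed, arXiv:1904.02963.

[7] L. Bachschmid-Romano and M. Opper, J. Stat. Mech. (2014) P06013.

[8] B. Bravi, M. Opper, and P. Sollich, Phys. Rev. E **95**, 012122 (2017); B. Bravi and P. Sollich, *Inference for dynamics of continuous variables: the extended Plefka expansion with hidden nodes* and *Critical scaling in hidden state inference for linear Langevin dynamics*, J. Stat. Mech. (2017).

[9] J. Jung and K. Lee, arXiv:2610.19428.

[10] A. J. Wakhloo and S. Mizera, arXiv:2611.21592.

[11] I. C. Gohberg and M. G. Krein, Amer. Math. Soc. Transl. (2) **14**, 217 (1960).

[12] M. C. Yovits and J. L. Jackson, IRE Natl. Conv. Rec., part 4, 193 (1955).

[13] Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).

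[14] A. C. Thompson, Proc. Amer. Math. Soc. **14**, 438 (1963).

[15] J. W. Helton, R. Rashidi Far, and R. Speicher, Int. Math. Res. Not. (2007) rnm086.

[16] W. N. Anderson and R. J. Duffin, J. Math. Anal. Appl. **26**, 576 (1969).

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, New York, 1971), Chap. XVIII.

[18] G. H. Hardy and J. E. Littlewood, Duke Math. J. **2**, 354 (1936).
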